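# Exact Robust Multi-stage Dispatch Is EXPTIME-Complete for a Fixed Fleet of Generators on a Single Bus

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fleet of generators is safe if some causal dispatch algorithm can follow every net-demand trajectory in an uncertainty set. We consider sets that bound the demand in each time slot and its change between any two slots. For these, Zhao et al. characterized safety by polynomially many constraints when a single bus has one slow generator and one generator with no ramp limit. We show that deciding safety is coNP-complete for two ramp-limited generators, PSPACE-complete for three or four, and EXPTIME-complete in general. The lower bounds hold on a single bus, without storage, costs or integer decisions, and the last one holds for a fixed fleet of 43 generators. For this fleet and bounded integer data, the worst-case deterministic running time over $T$ slots is $2^{\Theta(T)}$, with no complexity assumption. An exponential lower bound also applies to the first decision of every maximally robust algorithm, and to linear descriptions of the safe dispatch set. With a tolerance on the imbalance the problem lies in PSPACE, and it is PSPACE-complete for 17 fixed generators and a tolerance of order $1/T$. The main tool is a universality theorem: ramp limits and causality let a single bus execute arbitrary linear register programs. The hard uncertainty sets are time-varying and couple non-adjacent slots.**

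## I. INTRODUCTION

A system operator commits generators before it knows how much renewable power will arrive. It then dispatches them one slot at a time, and ramp limits make each dispatch restrict the later ones. Two questions follow. In the reliability assessment commitment (RAC), the operator must decide whether the committed fleet can follow every plausible net-demand trajectory. In real time, it must pick a dispatch that keeps this guarantee.

Zhao, Lin, Aliprantis, Villegas and Chen [1] reduced both questions to the computation of *safe dispatch sets*. An algorithm that stays in these sets is *maximally robust*: it succeeds whenever any causal algorithm can. They described the sets exactly, in polynomial size, for one slow and one fast generator on a single bus. For larger systems they computed a subset by virtual demand splitting (VDS). Later work developed this approach and added storage [2], [3]. Other methods restrict the policy, for example to affine rules [4] or to precomputed dispatch ranges [5]. Such methods may reject a safe fleet. It is thus natural to ask whether a better characterization could remove this loss, at least on a single bus or for a fixed number of generators.

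In this paper we show that no efficient exact method exists. There is one fleet of 43 generators on a single bus for which exact RAC, and every maximally robust algorithm, takes time exponential in the horizon in the worst case. This statement does not depend on a conjecture such as P ≠ NP. It is matched, up to the constant in the exponent, by solving a linear program on the full scenario tree. We also show that hardness begins as soon as the fast generator of [1] is given a ramp limit. Table I lists the results.

TABLE I. COMPLEXITY OF DECIDING SAFETY UNDER (1)–(6)

| Fleet | Complexity |
|---|---|
| One slow and one fast generator, one bus | polynomial [1] |
| Two generators | coNP-complete |
| Three or four generators | PSPACE-complete |
| 43 or more generators | EXPTIME-complete |
| 17 or more generators, tolerance of order $1/T$ | PSPACE-complete |

Several hardness results are known for general robust models. Two-stage linear problems with polyhedral uncertainty are coNP-complete (see [6]). Multi-stage problems with discrete decisions can be PSPACE-complete [7], [8], and quantified linear implications are PSPACE-hard [9]. The closest result to our exponential bound is in [10], where checking a runtime bound for a loop defined by linear constraints is shown to be EXPTIME-complete. Our Lemma 11 is a statement of the same kind, which we prove because we need an explicit dimension. We also use the planar encoding of Turing machines [11], [12], the path-halving argument of [13], [14], and interactive proofs [15].

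Those reductions use integer decisions or a freely chosen constraint matrix, and single-bus dispatch offers neither. For a known trajectory it is a network flow problem. For a fixed fleet, the only input is a set of bounds on one scalar signal. Our main technical contribution (Sec. IV) shows that these bounds suffice to make the generators store real numbers, add them, and respond to an adversary's choices.

## II. SYSTEM MODEL

We use the model of [1]. There are $T$ time slots and $N$ generators, and $\mathcal G_b$ is the set of generators at bus $b$. All data are rational.

*Uncertainty:* The nonempty set $\mathcal D$ consists of the net-demand sequences $D(1{:}T)$ that satisfy, for all buses and slots,

$$D_b^{\min}(t)\le D_b(t)\le D_b^{\max}(t),\tag{1}$$

$$\Delta_b^{\rm down}(t_1,t_2)\le D_b(t_1)-D_b(t_2)\le\Delta_b^{\rm up}(t_1,t_2).\tag{2}$$

*Supply:* The dispatch $\mathbf P(t)\in\mathbb R^N$ must satisfy

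$$P_g^{\min}\le P_g(t)\le P_g^{\max},\tag{3}$$

$$|P_g(t)-P_g(t-1)|\le R_g\quad(t\ge2),\tag{4}$$

$$\sum_gP_g(t)=\sum_bD_b(t),\tag{5}$$

$$\Big|\sum_bS_{e,b}\Big(D_b(t)-\sum_{g\in\mathcal G_b}P_g(t)\Big)\Big|\le{\rm TL}_e.\tag{6}$$

Here $S_{e,b}$ are the shift factors of line $e$, and ${\rm TL}_e$ is its limit. On a single bus, (6) is absent.

### A. Safety and Safe Dispatch Sets

*Definition 1:* A dispatch algorithm is *causal* if $\mathbf P(t)$ depends only on the instance and on $D(1{:}t)$. It is *robust* if it satisfies (3)–(6) on all of $\mathcal D$. An instance is *safe* if it has a causal robust algorithm. It is *$\eta$-safe* if this holds when (5) and (6) may each be violated by $\eta$ in every slot. SAFETY is the problem of deciding whether an instance is safe.

*Definition 2 ([1]):* The *safe dispatch set* $\mathcal F(D(1{:}t))$ contains the dispatches that satisfy (3), (5) and (6) at time $t$, and from which some causal algorithm serves every continuation of $D(1{:}t)$ in $\mathcal D$. A causal algorithm is *maximally robust* if it is robust on every safe instance.

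### B. A Motivating Example

Two generators have ranges $[0,25]$ and $[0,100]$ MW, and each can ramp by 10 MW per slot. The demand is 70 MW in slots 1 and 3, and may be anywhere in $[50,85]$ MW in slot 2. Let $p=P_1(1)$.

If the demand falls to 50, both generators must ramp down and then up at full speed. The dispatch in slot 3 therefore equals the dispatch in slot 1, and the fleet has *stored* the number $p$.

If the demand rises to 85, we need $25+(80-p)\ge85$, that is, $p\le20$. By causality, this inequality is also enforced on the trajectory on which the rise never happens. If the rise does happen, the operator can reverse its moves and recover $p$. Uncertainty can thus *test* a stored number without erasing it.

## III. THE COMPLEXITY OF SAFE DISPATCH

We now state the main results. Running times refer to deterministic Turing machines. Polynomially equivalent models change only the constant $\alpha$ below.

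*Theorem 3:* SAFETY is coNP-complete for two generators, and PSPACE-complete for three or four. Membership holds on every network. Hardness holds on a single bus, with equal ramp rates and polynomially bounded integer data.

*Theorem 4:* SAFETY is in EXPTIME. Moreover, there exist constants $\alpha,M>0$ and a single-bus fleet of 43 generators with equal ramp rates such that the following hold for uncertainty sets with integer parameters in $[-M,M]$ and known $D(1)$.

(a) SAFETY is EXPTIME-complete. It can be decided in time $2^{O(T)}$, but not in time $O(2^{\alpha T})$.

(b) No algorithm that runs in time $O(2^{\alpha T})$ finds, on every safe instance, a point within max-norm distance 1 of $\mathcal F(D(1))$. In particular, no maximally robust algorithm always makes its first decision within this time.

(c) For infinitely many $T$, there is an instance for which every linear description of $\mathcal F(D(1))$ has at least $2^{\alpha T}$ inequalities, even if auxiliary variables are allowed.

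Consequently, any polynomial-time RAC test that never accepts an unsafe instance must reject some safe instance for this fleet. The next theorem shows that exact arithmetic is not the only source of difficulty.

*Theorem 5:* Given an instance on any network and a rational $\eta>0$, one can distinguish "safe" from "not $\eta$-safe" in polynomial space. This task is PSPACE-hard for a fixed single-bus fleet of 17 generators, bounded integer data, and $\eta=\alpha'/T$, where $\alpha'>0$ is an absolute constant.

The upper bounds start from a finite scenario tree. Rescale the instance so that the parameters in (1)–(2) are integers. Let $\mathcal T$ be the tree whose nodes are the prefixes of the integer sequences in $\mathcal D$.

*Lemma 6:* The instance is safe if and only if one can assign a dispatch to each node of $\mathcal T$ so that (3)–(6) hold along every path. The same holds for $\eta$-safety with the relaxed constraints.

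*Proof:* Necessity is clear. For sufficiency we use threshold rounding, a standard tool for difference constraints [16]. For $D\in\mathcal D$ and $\theta\in[0,1)$, the entrywise rounding $\lfloor D+\theta\rfloor$ lies in $\mathcal D$. Its prefix of length $t$ depends only on $D(1{:}t)$, and its average over $\theta$ is $D$. At time $t$, use the average over $\theta$ of the dispatches assigned to these prefixes. This rule is causal, and it satisfies the constraints by linearity. ■

The upper bounds in Theorems 3–5 are derived in Appendix A. The next two sections prove the lower bounds.

## IV. A SINGLE BUS AS A REGISTER MACHINE

We proceed in two steps. We first show that an uncertainty set can enforce three simple commands, and we then build arithmetic from them.

### A. Scripts

A *script* is a list of commands that act on a vector $z\in\mathbb R^N$. Write $y_k=y_k(z)=z_1+\dots+z_k$, with $y_0=0$. A *term* is an expression $c$ or $c+\xi_j$, where $c$ is an integer and $\xi_1,\xi_2,\dots$ are variables. The operator picks the initial $z$, subject to $y_N=0$. For a term $\tau$, the commands are as follows.

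- RAISE$(\tau)$: the operator replaces $z$ by some $z'\ge z$ with $y_N(z')=\tau$.
- LOWER$(\tau)$: the operator replaces $z$ by some $z'\le z$ with $y_N(z')=\tau$.
- TEST$(y_l-y_k\le\tau)$ or TEST$(y_l-y_k\ge\tau)$: the inequality must hold, and $z$ is unchanged. Here $0\le k<l\le N$ and $(k,l)\ne(0,N)$. If $k=0$, then $\tau$ must be constant.

An adversary sets each variable to 0 or 1 just before its first occurrence, which must be in a RAISE. A strategy of the operator *wins* if it completes the script for all choices of the adversary. Let $B\ge1$ be an integer that bounds the absolute values of all terms. A strategy is *bounded* if it keeps $|y_k|\le B$ for all $k$.

We execute scripts on the following single-bus fleet:

$$R_g=R=100NB,\qquad 0\le P_g\le2H_g,\qquad H_g=(N+g-\tfrac12)R.\tag{7}$$

*Proposition 7:* From a script with $m$ commands, one can construct in polynomial time an uncertainty set (1)–(2) for the fleet (7). It has $T=O(Nm)$ and known $D(1)$, and its parameters are multiples of $1/N$ of size $O(N^2R)$. It has the following properties.

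(i) If a bounded winning strategy starts from $z$, then $H+z\in\mathcal F(D(1))$.

(ii) If $H+z\in\mathcal F(D(1))$, then a winning strategy starts from $z$.

(iii) If the instance is $\eta$-safe, then some strategy meets every requirement of the script up to an error $O(\eta)$. In particular, a TEST moves $z$ by $O(\eta)$. The implied constant depends only on $N$.

*Proof:* See Appendix B. ■

The difficult command is TEST. As in Sec. II-B, a steep rise in demand saturates the small generators and so bounds a prefix sum $y_l$. It does not bound a difference $y_l-y_k$. To obtain one, the uncertainty set may first give the operator a measured amount of slack, and then bound both prefix sums. The operator can use the slack to meet both bounds exactly when the desired inequality holds.

### B. Register Programs

*Definition 8:* A *register program* acts on registers $r_1,\dots,r_d\in[0,1]$. It is a list of instructions of four kinds:

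- *choose* $r_j$: the operator writes any value in $[0,1]$ into $r_j$;
- *read* $r_j\leftarrow\xi_i$: the bit $\xi_i$, which the adversary fixes when it is first read, is written into $r_j$;
- *assert* $r_i+r_j=r_k$, where the indices need not be distinct;
- *assert* $r_j=1$.

Its *winning set* $W\subseteq[0,1]^d$ consists of the initial contents from which the operator can satisfy all assertions against every adversary.

*Theorem 9 (Universality):* Consider the fleet (7) with $N=2d+3$ and $B=3$. From any program with $d$ registers and $m$ instructions, one can construct in polynomial time an uncertainty set as in Proposition 7, with $T=O(d^2m)$, such that

$$\mathcal F(D(1))=\{H+(r_1,-r_1,\dots,r_d,-r_d,0,0,0):r\in W\}.\tag{8}$$

If the instance is $\eta$-safe, then the operator can execute the program with error $O(\eta)$ per instruction. That is, registers stay within $O(\eta)$ of $[0,1]$, reads and assertions hold up to $O(\eta)$, and registers that are not being written move by $O(\eta)$. The implied constant depends only on $d$.

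*Proof:* Put $p=y_{N-2}$ and $q=y_{N-1}$. Call $z$ *normal* if $y_{2j}=0$ and $y_{2j-1}\in[0,1]$ for $j=1,\dots,d$, and $p=q=y_N=0$. We identify $r_j$ with $y_{2j-1}$. The script tests normality at the start and after every instruction. An equality is a pair of tests, and conditions on $y_0$ or $y_N$ alone need no test.

In a RAISE, the change in $y_k$ is nondecreasing in $k$. In a LOWER, it is nonincreasing. We use these facts throughout.

*1) Choose:* Let $\sigma$ be the current value of $y_N$. Execute RAISE$(\sigma+1)$ and test $y_{2j-2}=0$ and $y_{2j}=1$. Then execute LOWER$(\sigma)$ and test $y_{2j-2}=y_{2j}=0$.

The first tests force the change in $y_k$ to be 0 for $k\le2j-2$, and 1 for $k\ge2j$. The second tests force these changes to be undone. Hence only $y_{2j-1}$ can change. The operator can raise it to 1 and then lower it to any value in $[0,1]$.

*2) Read:* Execute RAISE$(\xi_i)$ and test $q=0$, so that only $y_N$ changes. Run the commands for *choose* $r_j$, and test $y_N-y_{2j-1}=0$. Finally, execute LOWER$(0)$. The normality test $q=0$ again shows that only $y_N$ changes in this last step.

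*3) Assert:* The assertion $r_j=1$ is a test. For $r_i+r_j=r_k$, execute

- RAISE$(1)$, and test $y_{2d}=0$, $p=0$, $q=r_j$;
- RAISE$(2)$, and test $y_{2d}=0$, $p=r_i$, $q=r_k$;
- RAISE$(3)$, and test $y_{2d}=0$, $p=1$, $q=1+r_j$;
- LOWER$(0)$.

Each test concerns a difference of two prefix sums, so it is allowed. The tests on $y_{2d}$, including the final normality test, keep all registers fixed. After the three RAISE commands, the last three coordinates of $z$ must be, in turn,

$$(0,\ r_j,\ 1-r_j),\qquad(r_i,\ r_k-r_i,\ 2-r_k),\qquad(1,\ r_j,\ 2-r_j).$$

The middle coordinate cannot decrease, so $r_j\le r_k-r_i\le r_j$. Conversely, if $r_i+r_j=r_k$, the three vectors are nonnegative and nondecreasing, so the operator can produce them.

The script is therefore won exactly from the normal vectors with $r\in W$, and the strategies above keep $|y_k|\le3$. Proposition 7(i)–(ii) gives (8).

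Finally, each deduction above adds up a bounded number of conditions from one instruction and the adjacent normality tests. The last claim thus follows from Proposition 7(iii). ■

*Lemma 10:* With three scratch registers, a program can assert any inequality $c_0+\sum_{i=1}^kc_ir_i\ge0$ with $L$-bit integer coefficients. For fixed $k$, this takes $O(L)$ instructions.

*Proof:* One *choose* and one *assert* force a free register to hold a sum, a difference, a half, or the constant 1. The operator loses if the result is outside $[0,1]$.

Put $r_0=1$ and $S=0$. Process the binary digits from the least significant one, by $S\leftarrow S/2+\sum_ie_ir_i$, where $e_i\in\{-1,0,1\}$ is the current digit of $|c_i|$ with the sign of $c_i$. Then $|S|\le2(k+1)$ throughout, and the final $S$ is a positive multiple of the given expression.

Fix a power of two $\epsilon\le1/(8(k+1))$, and store $u=\frac12+\epsilon S$ in one scratch register. The updates are $u\leftarrow u/2+1/4$ and $u\leftarrow u\pm\epsilon r_i$. The other two scratch registers produce each summand by alternate halving, and the one that is then free receives the new $u$. Finally, compute $u-\frac12$, which is possible exactly when $S\ge0$. ■

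*Remark 1:* Assert that the scratch registers start at zero ($r+r=r$), and then assert a list of inequalities. By (8), every rational polytope in $[0,1]^k$ is affinely equivalent to a safe dispatch set of one fixed fleet of $2k+9$ generators.

## V. HARDNESS RESULTS

### A. Two Generators

Take a graph with edge set $E$ and an integer $K\ge0$. We build an instance that is safe if and only if every cut has at most $K$ edges. This property is coNP-complete.

Let $R_1=R_2=1$, $P_1\in[0,K+3]$, $P_2\in[0,T]$ and $D(1)=0$. Give each vertex $i$ a variable $\xi_i\in[0,1]$. For each edge $\{i,j\}$ in turn, the demand has the six increments

$$2,\quad2,\quad1+\xi_i,\quad\xi_j-\xi_i,\quad\xi_i-\xi_j,\quad1-\xi_i.$$

It ends with three increments of 2. Every demand is a constant, or a constant plus one $\xi_i$, so this set has the form (1)–(2).

Write $x^+=\max\{x,0\}$. When the demand changes by $\Delta$, the two ramp limits force $P_1$ to change by at least $\Delta^+-1$. Over one edge these amounts add up to $|\xi_i-\xi_j|$, and their partial sums lie in $[0,3]$. Safety therefore requires $\sum_E|\xi_i-\xi_j|\le K$ on the whole cube. By convexity, this is the condition on cuts.

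Conversely, suppose that the condition holds, and always change $P_1$ by exactly $\Delta^+-1$. Then $P_1$ stays in $[0,K+3]$, and $P_2$ rises by an amount in $[0,1]$ in each slot. This rule is causal and robust.

### B. Three Generators

We reduce from quantified 3-CNF formulas [14], using a script with $N=3$. Call $v=-z_3$ the *debt*. We write ADD$(u)$ for relabeling $z$ as $z+u$, where $u$ is a constant integer vector. This is not a command, since it only shifts the constants in later commands. Define

- PAY$(\xi)$ as RAISE$(\xi)$, LOWER$(0)$;
- PAY$(1-\xi)$ as LOWER$(\xi-1)$, RAISE$(0)$.

For a literal $\ell$, PAY$(\ell)$ reduces the debt by at most $\ell$, and the operator can realize it as $z\leftarrow z+\ell\,(-1,0,1)$.

The script starts with TEST$(z_3\le-1)$. It then processes the quantifiers in order, followed by the clauses.

- For $\forall\xi$: PAY$(\xi)$, PAY$(1-\xi)$, ADD$(1,0,-1)$.
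- For $\exists\xi$: LOWER$(-2)$, ADD$(1,1,0)$, RAISE$(\xi)$, RAISE$(1)$, TEST$(z_2\ge\xi)$, TEST$(z_2+z_3\le\xi)$, LOWER$(0)$.
- For a clause $\ell_1\vee\ell_2\vee\ell_3$: PAY each $\ell_i$, TEST$(z_3\ge0)$, PAY each $1-\ell_i$, ADD$(3,0,-3)$.

Suppose that the operator wins. The debt starts positive, and a universal block or a clause block cannot reduce it. In an existential block, let $(z_1,z_2)=(a,b)$ just before $\xi$ is revealed. Then $a+b$ is at least the incoming debt.

- If $\xi=1$, the tests force $z_2\ge1$, so the new debt is at least $a$.
- If $\xi=0$, they force $z_1\ge1$, so the new debt is at least $b$.

Choose $\xi=1$ if $a>0$, and $\xi=0$ otherwise. This rule keeps the debt positive for all values of the universal variables. Each clause test then gives $\ell_1+\ell_2+\ell_3\ge v>0$. Hence the formula is true.

Conversely, suppose that the formula is true. The operator starts from $(1,0,-1)$. Between blocks it keeps $z=(a,b,-a-b)$ with $a,b\in\{0,1\}$ and $a+b\le1$.

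The first two steps of an existential block let it place the whole debt in either $a$ or $b$. It uses $a$ if a winning assignment strategy prescribes $\xi=1$, and $b$ otherwise. If $\xi=1$, it moves to $(a,1,-a)$ and then to $(a,0,-a)$. If $\xi=0$, it moves to $(1,b,-b)$ and then to $(0,b,-b)$.

After the quantifiers, either the debt is 0, or it is 1 and all clauses are true. In both cases all tests pass.

This strategy is bounded, with $B$ linear in the size of the formula. Proposition 7, after all data are multiplied by 3, gives PSPACE-hardness. A fourth generator with range $\{0\}$ changes nothing. This proves the lower bounds in Theorem 3.

### C. Forty-Three Generators

For $Q\subseteq\mathbb R^k\times\mathbb R^k$, a *$Q$-path* of length $K$ is a sequence $s_0,\dots,s_K$ with all $(s_{i-1},s_i)\in Q$.

*Lemma 11:* For each deterministic one-tape Turing machine, there are a rational polytope $Q\subseteq[-1,1]^5\times[-1,1]^5$ and rational points $h^{\rm acc},h^{\rm rej}\in[0,1]^2$, whose second coordinates are at least $3/4$ and at most $1/4$, respectively, with the following property. From an input of length $n$, one can compute in polynomial time a rational point $h^0\in[0,1]^2$ with $O(n)$ bits. If the machine halts in fewer than $K$ steps, then a $Q$-path of length $K$ from some point $(h^0,\nu,\nu\cdot h^0)$ to $(h',0,0)$ exists if and only if $h'=h^{\rm acc}$ and the input is accepted, or $h'=h^{\rm rej}$ and it is rejected.

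*Proof:* See Appendix C. ■

*Proof of the lower bounds in Theorem 4:* Suppose that the machine halts in fewer than $2^p$ steps. Store each of three points $s,s^{\rm mid},s'\in[-1,1]^5$ in five registers, through the map $x\mapsto(1+x)/2$. Using Lemma 10, form the following program.

1. Assert that $s$ has the form $(h^0,\nu,\nu\cdot h^0)$ and that $s'$ has the form $(h',0,0)$. These conditions are linear because $h^0$ is a constant.
2. Assert $h'=h^{\rm acc}$.
3. Repeat $p$ times: choose $s^{\rm mid}$, and read a new bit $e$. If $e=1$, replace $s$ by $s^{\rm mid}$. If $e=0$, replace $s'$ by $s^{\rm mid}$.
4. Assert $(s,s')\in Q$.

To replace a register $r$ by $r'$ when $e=1$, choose a spare register $r''$ and assert $|r''-r|\le e$ and $|r''-r'|\le1-e$. Then exchange the names of $r$ and $r''$. The other replacement uses $1-e$ in place of $e$.

By induction on $p$, Steps 3–4 are won exactly when a $Q$-path of length $2^p$ joins $s$ to $s'$. Indeed, the operator must name a midpoint before it learns which half will be checked. By Lemma 11, the winning set is nonempty if and only if the input is accepted.

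The program has $O(n+p)$ instructions. It uses 15 registers for the points, one for $e$, one spare and three scratch registers. Thus $d=20$, and Theorem 9 gives a fleet of 43 generators that does not depend on the machine. Multiply all data by 43 to obtain bounded integers.

(a) Taking $p$ polynomial in $n$ proves EXPTIME-hardness. By the time hierarchy theorem [17], some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For this language, $T\le Cn$ with a constant $C$. The time bound follows for every $\alpha\le1/C$.

(b) Use the same language and omit Step 2. The instance is now always safe. By (8), every point of $\mathcal F(D(1))$ encodes the correct value of $h'$. In one fixed generator, the outputs for acceptance and rejection differ by at least $43/4$. A point within distance 1 of $\mathcal F(D(1))$ therefore decides the language.

(c) We use the tent-map construction of the parabola [18]. Let $Q'$ consist of the pairs $((x,w),(x',w'))\in[0,1]^2\times[0,1]^2$ with

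$$x'\le\min\{2x,\,2-2x\},\qquad4w\le x'+w'.$$

Let $f_K$ be the piecewise linear interpolant of $x(1-x)$ at the multiples of $2^{-K}$. Then $f_0=0$, and $x'+f_K(x')$ is increasing. Comparing values at the breakpoints gives

$$4f_{K+1}(x)=x'+f_K(x')\quad\text{for }x'=\min\{2x,2-2x\}.$$

By induction, the starting points of $Q'$-paths of length $K$ that end with $w=0$ form the polygon $\{0\le w\le f_K(x)\}$. It has more than $2^K$ vertices.

Assert that $s'$ has $w=0$, and run Steps 3–4 with $Q'$ and $K=2^p$. Then $T=O(p)$, and $\mathcal F(D(1))$ projects onto this polygon. A polyhedron with $m$ inequalities has at most $2^m$ nonempty faces, and projection does not increase their number [19]. Hence $m\ge2^p$. We decrease $\alpha$ if necessary. ■

### D. Hardness with a Tolerance

We use the following form of IP = PSPACE [15], [17]. For each language in PSPACE, one can map an input in polynomial time to a 3-CNF formula $\phi$ whose variables are ordered and marked *prover* or *coin*. Coins are uniform bits, and the prover sets each of its variables after seeing the earlier ones. The largest probability of satisfying $\phi$, called the *value*, is at least $2/3$ for inputs in the language and at most $1/3$ otherwise. (The protocol uses public coins, and the prover ends by supplying the gate values of the verifier's circuit.)

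*Proof of the lower bound in Theorem 5:* Use four registers $v,v_0,v_1,e$ and three scratch registers. Thus $d=7$ and $N=17$.

1. Assert $v\le1/3$.
2. Process the variables in order. A prover variable is only read. For a coin, choose $v_0,v_1$ and assert $v_0+v_1\le2v$. Then read the coin into $e$, choose $v$, and assert $v\le v_0+e$ and $v\le v_1+1-e$.
3. For each clause, choose $v_0$. For each literal $\ell$ of the clause, read its variable again and assert $v_0\le v+1-\ell$. Then exchange the names of $v$ and $v_0$.
4. Assert $v=1$.

Suppose that the value is at most $1/3$. The operator starts with $v=1/3$. At each coin it takes $v_0,v_1$ to be the two conditional values, and then sets $v=v_e$. This keeps $v$ at least the current conditional value, so $v=1$ after Step 2 whenever $\phi$ is satisfied. Otherwise some clause is false, and it lets the operator raise $v$ to 1. The instance is therefore safe.

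Now suppose that the value is at least $2/3$ and that the instance is $\eta$-safe. Each inequality above takes a bounded number of instructions, so it holds up to $O(\eta)$ by Theorem 9. Let the adversary use an optimal prover and fair coins, and let $V$ be the content of $v$ after Step 2.

Adding up the errors gives an $\varepsilon=O(T\eta)$ such that $\mathbb EV\le1/3+\varepsilon$ and $V\ge-\varepsilon$. If $\phi$ is satisfied, Step 3 can increase $v$ only through errors, so $V\ge1-\varepsilon$. Hence $2/3-\varepsilon\le1/3+\varepsilon$. This is impossible when $T\eta$ is a sufficiently small constant.

Multiplying the data by 17 makes them integers. Since PSPACE is closed under complement, the proof is complete. ■

## VI. CONCLUSION

We have determined the complexity of exact multi-stage reliability assessment in the model of [1]. Unless P = NP, the tractability of one slow and one fast generator does not extend even to two slow generators. For a fixed fleet of 43 generators, exact assessment and maximally robust dispatch need exponential time unconditionally. Some loss, as in VDS or affine policies, is therefore unavoidable for efficient methods that guarantee safety.

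These are worst-case results. Our uncertainty sets vary with time and use (2) for non-adjacent slots, and the proofs do not cover stationary sets or sets that couple only consecutive slots. For 5 to 42 generators, we show only that the problem is PSPACE-hard and lies in EXPTIME.

## APPENDIX A
## PROOF OF THE UPPER BOUNDS IN THEOREMS 3–5

Below, "exponential" means at most 2 raised to a polynomial in the input length. An integer prefix is a node of $\mathcal T$ exactly when a system of difference constraints is feasible, which can be checked in polynomial time.

*1) General case:* Lemma 6 gives a linear program of exponential size, so SAFETY is in EXPTIME. For a fixed single-bus fleet and bounded integer data, its size is $2^{O(T)}$.

*2) Two generators:* Eliminate $P_2$ using (5). There is then one variable per node, which is confined to an interval (possibly empty), and there are bounds on the difference along each edge.

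If such a system is infeasible, its constraint graph has a simple negative cycle. This graph consists of the forest of nonempty prefixes and one extra vertex, so the cycle meets the forest in a single path. Two integer sequences of $\mathcal D$ cover that path. They form a certificate of infeasibility that can be checked in polynomial time. Hence the problem is in coNP.

*3) At most four generators:* For a node $u$, let $G_u$ be the set of dispatches that extend to a feasible assignment on its subtree. The instance is safe exactly when $G_u\ne\emptyset$ for every node at time 1. By (5), $G_u$ has dimension at most three. As in [1],

$$G_u=A_u\cap\bigcap_{u'}(G_{u'}+M_{u'}).$$

Here $u'$ ranges over the children of $u$, and $A_u$ is defined by (3), (5) and (6). The set $M_{u'}$ is the slice of $\prod_g[-R_g,R_g]$ on which the coordinates sum to the total demand at $u$ minus that at $u'$.

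The set $M_{u'}$ has $O(1)$ vertices. In dimension at most three, the numbers of vertices and facets of a polytope are within a constant factor of each other. The number of vertices of $G_u$ is thus at most a constant times the sum of the children's vertex counts and the number of constraints in $A_u$.

Each vertex of $G_u$ is obtained by a bounded number of rational operations from boundedly many child vertices and input numbers. Bit lengths therefore grow by at most a constant factor per level. It follows that the list of all vertices at one level has exponential length.

Given read access to the list for level $t+1$, the list for level $t$ can be produced in polynomial space. We enumerate tuples of bounded size to find the defining inequalities and the vertices, and we discard duplicates. Addition, multiplication and comparison need only space logarithmic in the operand length. Composing the $T$ levels, and recomputing each bit when it is needed [17], again takes polynomial space.

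*4) Tolerance:* Choose a grid spacing $\delta$, of polynomial bit length, that divides all parameters in (3)–(4) and satisfies $N\delta\max\{1,\max|S_{e,b}|\}\le\eta$. Consider the game on $\mathcal T$ in which the operator must use grid points and meet the relaxed constraints. It has $T$ rounds with moves of polynomial length, so depth-first search solves it in polynomial space.

Rounding a robust algorithm down to the grid preserves (3)–(4), and it violates (5)–(6) by at most $\eta$. Thus the operator wins on a safe instance. If the operator wins, the instance is $\eta$-safe by Lemma 6. ■

## APPENDIX B
## PROOF OF PROPOSITION 7

Subtract $H$ from the dispatch and $\sum_gH_g$ from the demand. Generator $g$ then has range $[-H_g,H_g]$, and the fleet is symmetric under negation. Put $D(1)=0$.

We specify $\mathcal D$ slot by slot. Each demand will range over a nonempty interval, and each endpoint will be a constant or an earlier demand plus a constant. These are constraints of the form (1)–(2), and every history that obeys them extends to a sequence in $\mathcal D$. All demands will be $O(N^2R)$, so the unused parameters of (1)–(2) can be given redundant values of that size.

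A *full step* is a demand increment of $\pm NR$. It forces every generator to move by $\pm R$. We also use the symmetry of (4): if the demand runs backward through its earlier values, the operator can run backward through its earlier dispatches.

### A. Probes

Let $1\le l<N$, let $c$ be a constant, and let $\theta$ be determined by the history, with $|c|,|\theta|\le10B$. Put

$$\delta=(N-l)R+\frac1N\Big(\sum_{g\le l}(H_g-lR)-c\Big).$$

The probe UP$(l,c,\theta)$ has three parts:

1. $l$ full steps upward;
2. $N$ *probing steps*, the first with increment in $[-NR,\delta-\theta]$ and the others with increments in $[-NR,\delta]$;
3. $l+N$ steps in which the demand runs backward to its starting value.

Its *quiet* trajectory is the one whose probing increments all equal $-NR$.

*Lemma 12:* Let $w$ be the dispatch at the start of the probe.

(a) On the quiet trajectory, the probe ends with the dispatch $w$.

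(b) If the trajectory with the largest increments can be served from $w$, then $y_l(w)\le c+\theta$.

(c) If $y_l(w)\le c+\theta$, and $|y_l(w)|$ and $\|w\|_\infty$ are at most $10B$, then a causal rule serves every trajectory of the probe and ends at $w$.

*Proof:* (a) The quiet trajectory consists of full steps.

(b) After $l+N$ steps, the demand is

$$y_N(w)+\sum_{g\le l}H_g+(N^2-l^2)R-c-\theta.$$

The supply is at most $\sum_{g\le l}H_g+\sum_{g>l}(w_g+(N+l)R)$. Comparing the two gives the claim.

(c) Define a vector $u$ by

$$u_g=\begin{cases}(H_1-lR-w_1+y_l(w)-c)/N,&g=1,\\(H_g-lR-w_g)/N,&2\le g\le l,\\R,&g>l.\end{cases}$$

Its coordinates sum to $\delta$. Let $u^{(1)}$ be $u$ with $\theta$ subtracted from the first coordinate, and let $u^{(j)}=u$ for $j=2,\dots,N$.

For $g\le l$, the number $(H_g-lR)/N$ lies in $[50B,R-50B]$, and $u_g^{(j)}$ differs from it by at most $40B$. Hence $u^{(j)}\in[0,R]^N$.

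Suppose that the operator makes the moves $u^{(1)},\dots,u^{(N)}$ after the $l$ full steps. No generator ever moves down. Generator 1 ends at $H_1+y_l(w)-c-\theta\le H_1$, generators $2,\dots,l$ end at $H_g$, and each other generator ends at $w_g+(N+l)R\le H_g$.

For a general $j$-th probing increment, use the convex combination of $u^{(j)}$ and $-R\mathbf 1$ that has the required sum. This respects the ramp limits. Each generator stays below the path just described, and at or above $w_g+(l-N)R\ge-H_g$. In the third part, reverse all moves. ■

The probe DOWN$(k,c,\theta)$ is obtained by negating the increments of UP$(k,-c,\theta)$. Lemma 12 holds for it with the inequality $y_k(w)\ge c-\theta$.

### B. Encoding the Commands

Each command is encoded by a block of slots. Let $\sigma\in[-B,B]$ be the demand at the start of the block.

For RAISE$(\tau)$, the next two demands are $\sigma+NR$ and $\tau$. For LOWER$(\tau)$, they are $\sigma-NR$ and $\tau$. At the first occurrence of $\xi_j$, the demand $c+\xi_j$ ranges over $[c,c+1]$. From then on, $\xi_j$ is an earlier demand minus a constant.

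For TEST$(y_l-y_k\le c+\zeta)$, where $\zeta$ is 0 or a variable, put

$$a=3B\cdot\mathbf 1_{k>0},\qquad a'=3B\cdot\mathbf 1_{l<N},\qquad\sigma^*=a+c+a'.$$

Since $(k,l)\ne(0,N)$, we have $B\le\sigma^*-\sigma\le8B$. The block consists of:

1. the demand $\sigma+NR$, followed by any demand $\sigma'\in[\sigma,\sigma^*]$;
2. UP$(l,a+c,0)$, omitted if $l=N$;
3. DOWN$(k,a,\theta)$ with $\theta=\sigma^*-\sigma'+\zeta$, omitted if $k=0$;
4. the demands $\sigma+NR$ and $\sigma$.

Only the first probing step of DOWN needs to be checked against (1)–(2). It starts from the demand $\sigma'-kNR$, so the lower endpoint of its interval is

$$\sigma'-kNR-\delta+\theta=\sigma^*-kNR-\delta+\zeta.$$

This is a constant or an earlier demand plus a constant, as required.

For a test with $\ge$, apply the same construction to the negated demands and dispatches. Then $\zeta$ is 0 or $-\xi_j$, and $-\xi_j$ is an earlier negated demand plus a constant. The arguments below use only $|\zeta|\le1$.

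### C. Proof of (i)

We first extend the strategy to $\xi\in[0,1]^n$. Take its expectation over independent bits with means $\xi_j$. The result depends only on the variables revealed so far. It is winning and bounded because all conditions are linear in $(z,\xi)$.

For a RAISE or LOWER from $z$ to $z'$, dispatch $z\pm R\mathbf 1$ and then $z'$. This is feasible because $z'-z$ has the appropriate sign and its entries have size at most $4B$.

For a TEST, choose $z^*\ge z$ with

$$y_k(z^*)=a-\zeta,\qquad y_l(z^*)=a+c,\qquad y_N(z^*)=\sigma^*.$$

To do so, increase one coordinate in each nonempty group among $g\le k$, $k<g\le l$ and $g>l$. The increases are

$$a-\zeta-y_k(z),\qquad c+\zeta-\big(y_l(z)-y_k(z)\big),\qquad a'-\big(y_N(z)-y_l(z)\big).$$

The middle one is nonnegative because the test holds. The other two are nonnegative by boundedness, and they vanish for empty groups.

In part 1 of the block, dispatch $z+R\mathbf 1$, and then the point $w$ of the segment $[z,z^*]$ whose sum is $\sigma'$. Since $z^*-w$ is nonnegative and has sum $\sigma^*-\sigma'$,

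$$y_l(w)\le a+c,\qquad y_k(w)\ge a-\theta.$$

All coordinates and prefix sums of $w$ have size at most $10B$. By Lemma 12(c), the operator serves both probes and returns to $w$ after each. In part 4 it dispatches $z+R\mathbf 1$ and then $z$. This defines a causal robust algorithm.

### D. Proof of (ii) and (iii)

Fix a causal robust algorithm. Give it the adversary's bits, and in every TEST block take $\sigma'=\sigma$ and the quiet trajectories. Let $z$ be its dispatch at the end of each block. We show that this is a winning strategy.

In a RAISE, the first slot forces the dispatch $z+R\mathbf 1$. The ramp limits then give $z'\ge z$, and the balance gives $y_N(z')=\tau$. The case of LOWER is symmetric. Each TEST block consists of full steps on this trajectory, so it leaves $z$ unchanged.

To see that the tested inequality holds, follow the same history up to the block, but take $\sigma'=\sigma^*$. The algorithm responds with some $w\ge z$. By causality, $w$ does not depend on what happens in the probes.

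Lemma 12(b) gives $y_l(w)\le a+c$. If UP is quiet instead, the algorithm enters DOWN at the same $w$, and so $y_k(w)\ge a-\zeta$. When a probe is omitted, its inequality holds automatically. Therefore

$$y_l(z)-y_k(z)\le y_l(w)-y_k(w)\le c+\zeta,$$

which proves (ii).

Now allow an imbalance of $\eta$. Every total is correct up to $\eta$. A full step moves each generator by $\pm R$ up to an error $2\eta$, and Lemma 12(b) holds with $2\eta$ added to its right side. Each block has $O(N)$ slots, so the same deductions hold up to $O(\eta)$, with a constant that depends only on $N$. This proves (iii). ■
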